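\documentclass[onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Sharp Gowers Norm Bounds for 1-Bit Leakage Functions over Large Prime Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first proofs that Shamir's secret sharing scheme resists arbitrary 1-bit local leakage below rate one half use the fact that a function $f:\F_p\to\{-1,1\}$ of bounded bias has Gowers $U^3$ norm bounded away from one. Zhang, Wang, and Kong derived the rate $0.489$ from the estimate $\|f\|_{U^3}^8\le155/384+O(1/p)$ for $|\E f|\le7/8$. In this paper, we determine how far such estimates can be improved. For every $0<\beta\le1$, we find the maximum of $\|f\|_{U^3}^8$ subject to $|\E f|\le\beta$, up to an error $O(1/p)$. It is $1/3$ for $\beta\le0.8628\ldots$ and an explicit quartic in $\beta$ beyond that point. In particular, the optimal constant at $\beta=7/8$ is $373/1024$. For every order $d\ge2$, every $0<\beta<1$ and all primes large enough in terms of $d$ and $\beta$, we show that the largest $U^d$ norm is $1-\Theta(\min\{1-\beta,d/2^d\})$, with absolute implied constants. Intervals give the matching examples throughout.
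\end{abstract}

\section{Introduction}
In the local leakage model of Benhamouda, Degwekar, Ishai, and Rabin~\cite{BDIR}, an adversary sees a short function of every share of a secret. For 1-bit leakage from Shamir's scheme over $\F_p$, with $n$ parties and threshold $t$, security comes down to bounding correlations of functions $f_i:\F_p\to\{-1,1\}$ along a Reed--Solomon code. Arguments based on the magnitudes of Fourier coefficients stop at the rate $t/n=1/2$.

Sun and Wootters~\cite{SW} and Nguyen~\cite{Nguyen} passed this rate by combining list recovery with Gowers norms. The gain comes from a property of prime fields: a Boolean function that is far from constant has $U^3$ norm bounded away from one. Zhang, Wang, and Kong~\cite[Proposition~1]{ZWK} quantified this property, showing that $\|f\|_{U^3}^8\le155/384+O(1/p)$ whenever $|\E f|\le7/8$, and reached the rate $0.489$. They later proved resilience at every constant rate, with the optimal error exponent, by a different method~\cite{ZWK2}.

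The threshold in~\cite{ZWK} is thus settled for constant rates. To our knowledge, the extremal problem behind it has remained open: \emph{how large can a Gowers norm of a Boolean function on $\F_p$ be?} We write
\[
M_d(\beta,p)=\max\left\{\|f\|_{U^d}^{2^d}\;:\;f:\F_p\to\{-1,1\},\ |\E f|\le\beta\right\}.
\]
Orders $d>3$ arise at smaller rates, where correlations are bounded by products of higher Gowers norms~\cite[Section~5.1]{Nguyen}. The problem also has a meaning in property testing, since $(1+\|f\|_{U^d}^{2^d})/2$ is the probability that $f$ passes the parity test on a random $d$-dimensional cube. Table~\ref{tab:bounds} compares the known bounds with ours.

\begin{table}[t]
\centering
\caption{Gowers norm bounds for Boolean functions on $\F_p$ as $p\to\infty$.}
\label{tab:bounds}
\footnotesize
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}llll@{}}
\toprule
Result & Order & Bias & Bound\\
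\midrule
From Eisner--Tao~\cite{ET} & Any $d$ & $\beta<1$ & $M_d\le1-\varepsilon(d,\beta)$ for some $\varepsilon(d,\beta)>0$\\
Nguyen~\cite[Lemma~16]{Nguyen} & $3$ & Any & $\|f-\E f\|_{U^3}\le\kappa_0<1$\\
Zhang--Wang--Kong~\cite{ZWK} & $3$ & $\beta=7/8$ & $M_3\le155/384=0.4036\ldots$\\
\textbf{This work} & $3$ & $\beta=7/8$ & $M_3\to373/1024=0.3642\ldots$\\
\textbf{This work} & $3$ & $0<\beta\le0.8628\ldots$ & $M_3\to1/3$\\
\textbf{This work} & Any $d\ge2$ & $0<\beta<1$ & $M_d=\exp(-\Theta(\min\{(1-\beta)2^d,d\}))$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our Contribution and Main Techniques}
Let
\begin{equation}\label{eq:profile}
I(y)=\frac{1-2y^2+5y^4}{4},\qquad
\beta_*=\frac12+\frac12\sqrt{\frac{3+2\sqrt6}{15}}=0.8628\ldots,\qquad
\eta(\beta)=\begin{cases}1/3,&\beta\le\beta_*,\\ I(2\beta-1),&\beta\ge\beta_*.\end{cases}
\end{equation}

\noindent\textbf{Main results.} For every $0<\beta\le1$, we prove that $M_3(\beta,p)=\eta(\beta)+O(1/p)$ (Theorem~\ref{thm:three}). At $\beta_*$, the extremal example jumps from an interval of density $1/2$ to one of density about $0.0686$. For $d\ge2$, $0<\beta<1$ and $p\ge p_0(d,\beta)$, we prove that $\log(1/M_d(\beta,p))$ is within absolute constant factors of $\min\{(1-\beta)2^d,d\}$ (Theorem~\ref{thm:all}).\vspace{0.5em}

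In the language of testing, a function that passes the three-dimensional cube test with probability noticeably above $2/3$ must agree with a constant on more than $93\%$ of $\F_p$, and the value $2/3$ is optimal. For fixed bias and large $p$, the best acceptance probability in dimension $d$ is $1/2+2^{-\Theta(d)}$.

The examples also limit the high support analysis of~\cite{ZWK}. No improvement of its $U^3$ constant can bring the rate down to $0.485$, and no uniform bound on its four-point average can bring it down to $0.464$ (Section~\ref{sec:limits}). These are limits of the estimates, not attacks on the scheme. We do not determine the constant in the exponent for large $d$, where our best example gives $(2-o(1))d/2^d$. Our proof also gives no useful bound on $p_0(d,\beta)$.\vspace{0.5em}

\noindent\textit{Small bias at order three.} As in~\cite{ZWK}, we begin with $\|f\|_{U^3}^8\le\E_uF(K(u))+O(1/p)$, where $K$ is the autocorrelation of $f$ and $F$ is an explicit function. Since $F$ is not convex, it is replaced in~\cite{ZWK} by a convex majorant before Pollard's theorem is applied. We keep $F$ and use the subadditivity of $1-|K|$. The Cauchy--Davenport theorem turns this into a monotonicity property of the distribution of $|K|$, which gives the constant $1/3$.\vspace{0.5em}

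\noindent\textit{Large bias at order three.} Here we expand the norm exactly. One term in the expansion is smaller for an interval than for a random set, so the terms cannot be maximized separately. Using the same monotonicity property, we show that any gain in this term is outweighed by the accompanying loss of additive energy.\vspace{0.5em}

\noindent\textit{Higher orders.} We pass to a connected nilmanifold, on which cubes can be deformed continuously. We choose a random deformation so small that $f$ changes sign at only $O(d)$ of the $2^d$ vertices on average. These sign changes are close enough to independent that their parity is exponentially close to unbiased. The Cauchy--Schwarz inequality then bounds the original cube average.

\subsection{Related Works}
\paragraph{Large Gowers norms} Eisner and Tao~\cite{ET} showed that a bounded function with $U^d$ norm near one is close to a polynomial phase. This gives a gap for each fixed $d$, but not the decay of $M_d$. Christ~\cite{Christ} studied indicator functions in Euclidean space, where ellipsoids are extremal. For the signed function $1-2\one_A$, the expansion of the norm has terms of both signs, so rearrangement inequalities do not apply directly.

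\paragraph{Addition modulo a prime} Pollard's theorem~\cite{Pollard} is the main tool in the $U^3$ estimate of~\cite{ZWK}, and Lemma~\ref{lem:U2} below is taken from there. The idea of combining the subadditivity of $|A\setminus(A-u)|$ with the Cauchy--Davenport theorem goes back to Erd\H{o}s and Heilbronn~\cite{EH}.

\paragraph{Low degree testing} Over $\F_2^n$, the cube test was analyzed by Alon et al.~\cite{AKKLR} and Bhattacharyya et al.~\cite{BKSSZ}. We borrow their use of pairwise independence to isolate a single vertex. Our estimate for many vertices uses a weak form of Odlyzko's theorem on the span of random sign vectors~\cite{Odlyzko}.

\section{Preliminaries}
\textit{Notations.} The letter $p$ denotes a prime with $p\ge5$, and $\T=\R/\mathbb Z$. Averages and densities on $\F_p$ and $\T$ refer to the uniform probability measure. We write $x_+=\max\{x,0\}$. Logarithms are natural, and $H$ is the binary entropy function. Implied constants are absolute unless a subscript says otherwise. Following~\cite{ZWK}, we put
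\[
F(\theta)=\frac13-2\theta^2+\frac83|\theta|^3.
\]

\subsection{Gowers Norms}
\begin{definition}[Gowers norms]
For a bounded real function $f$ on $\F_p$ or $\T$ and $d\ge1$, let
\[
Q_d(f)=\|f\|_{U^d}^{2^d}=\E_{x,h_1,\ldots,h_d}\prod_{\omega\in\{0,1\}^d}f(x+\omega\cdot\mathbf h).
\]
\end{definition}
With $\Delta_uf(x)=f(x)f(x+u)$, we have the standard facts~\cite{TV}
\begin{equation}\label{eq:facts}
Q_d(f)=\E_uQ_{d-1}(\Delta_uf),\qquad Q_d(f)\ge|\E f|^{2^d},\qquad Q_2(f)=\sum_a|\widehat f(a)|^4.
\end{equation}
For a set $S$ of density $s$, let $R_S(u)$ be the density of $S\cap(S-u)$. Any three vertices of a random parallelogram are independent, so
\begin{equation}\label{eq:U2}
Q_2(1-2\one_S)=1-8s+24s^2-32s^3+16\,\E R_S^2.
\end{equation}
The corresponding identity at order three is proved in Appendix~\ref{app:identities}.

\begin{lemma}\label{lem:identity}
Let $A$ be a subset of $\F_p$ or $\T$ of density $\rho$. Put $P_u=A\setminus(A-u)$, $N_u=(A-u)\setminus A$, and
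\[
T(A)=\Pr_{x,u,v,w}[\,x,x+v,x+w\in P_u,\ x+v+w\in N_u\,].
\]
Then
\[
Q_3(1-2\one_A)=1-16\rho+112\rho^2-448\rho^3+672\rho^4+(192-768\rho)\,\E R_A^2+256\bigl(\E R_A^3+T(A)\bigr).
\]
\end{lemma}

\subsection{Other Useful Results}
The Cauchy--Davenport theorem~\cite{TV} states that $|A+B|\ge\min\{p,|A|+|B|-1\}$ for nonempty $A,B\subseteq\F_p$. We also need a rearrangement inequality, whose proof is in Appendix~\ref{app:identities}.

\begin{lemma}\label{lem:rearrange}
Let $g_1,g_2$ be nonnegative functions on a finite measure space, and let $a_1,a_2\ge0$. Suppose that $\int(g_j-x)_+\le(a_j-x)_+^2$ for $j=1,2$ and all $x\ge0$. Then
\[
\int g_1g_2\le2\int_0^\infty(a_1-z)_+(a_2-z)_+\,dz.
\]
\end{lemma}

The remaining material is used only for higher orders. Let $G$ be a connected, simply connected nilpotent Lie group with a lattice $\Gamma$. We equip $X=G/\Gamma$ with its invariant probability measure.

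\begin{definition}[Cube measure]
A Borel probability measure $\nu$ on $X^{\{0,1\}^d}$ is a \emph{cube measure} if it is invariant under $(x_\omega)_\omega\mapsto(\exp(a(\omega)\xi)x_\omega)_\omega$ for every $\xi$ in the Lie algebra of $G$ and every affine function $a:\R^d\to\R$.
\end{definition}

An affine function can be prescribed freely on an affinely independent set $S$ of vertices. The marginal of a cube measure on $S$ is therefore invariant under $G^S$. Hence the points $(x_\omega)_{\omega\in S}$ are independent and uniform.

\begin{theorem}[Consequence of~\cite{CS}]\label{thm:model}
Fix $d\ge2$ and $\varepsilon>0$. For every sufficiently large prime $p$ and every $f:\F_p\to[-1,1]$, there are $X=G/\Gamma$ as above, a cube measure $\nu$, and a continuous $\Phi:X\to[-1,1]$ such that
\[
\left|\E f-\int_X\Phi\right|\le\varepsilon,\qquad
\left|Q_d(f)-\int\prod_\omega\Phi(x_\omega)\,d\nu\right|\le\varepsilon.
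\]
\end{theorem}

This combines the periodic regularity and counting lemmas of Candela and Sisask~\cite{CS}, which build on work of Green and Tao~\cite{GT} and Szegedy~\cite{Szegedy}. The regularity lemma, applied to $(1+f)/2$, approximates $f$ in the $U^d$ norm by a highly irrational $p$-periodic nilsequence $\Phi(g(x)\Gamma)$. The counting lemma, applied to the translation-invariant system $(x+\omega\cdot\mathbf h)_\omega$, evaluates its cube average against the Haar measure $\nu$ of the associated Leibman nilmanifold. The Leibman group contains every element $(\exp(a(\omega)\xi))_\omega$, so $\nu$ is a cube measure.

\section{Lower Bounds from Intervals}
For $0<\rho<1$, define $\phi_\rho=1-2\one_{[0,\rho)}$ on $\T$ and $f_\rho(x)=\phi_\rho(x/p)$ on $\F_p$. The integrand of $Q_d(\phi_\rho)$ is locally constant outside $O_d(1)$ hyperplanes in $[0,1]^{d+1}$, and $Q_d(f_\rho)$ is a Riemann sum for it. Thus
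\begin{equation}\label{eq:riemann}
Q_d(f_\rho)=Q_d(\phi_\rho)+O_d(1/p),\qquad \E f_\rho=1-2\lceil\rho p\rceil/p.
\end{equation}

\begin{proposition}\label{prop:intervals}
The following hold.
\begin{itemize}
\item[a)] $Q_2(\phi_{1/2})=Q_3(\phi_{1/2})=1/3$.
\item[b)] $Q_3(\phi_\rho)=1-16\rho+112\rho^2-320\rho^3+320\rho^4=I(1-4\rho)$ for $\rho\le1/4$.
\item[c)] $Q_d(\phi_{1/2})\ge2^{-d}$ for $d\ge2$, and $Q_d(\phi_{1/2})\ge(2-o(1))d/2^d$ as $d\to\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
For an arc $S$ of length $s\le1/2$, we have $R_S(u)=(s-|u|)_+$ when $|u|\le1/2$. Hence $\E R_S^2=2s^3/3$ and $\E R_S^3=s^4/2$. By~\eqref{eq:U2}, $Q_2(\phi_s)=F(1-2s)$. A change of sign extends this to $s>1/2$.

a) For $0<|u|<1/2$, the function $\Delta_u\phi_{1/2}$ is a translate of $x\mapsto\phi_{2|u|}(2x)$. Its mean is $K(u)=1-4|u|$, and its $Q_2$ value is $F(K(u))$. Since $|K(u)|$ is uniform on $[0,1]$, we get $Q_3(\phi_{1/2})=\int_0^1F=1/3$.

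b) For $A=[0,\rho)$, the sets $P_u$ and $N_u$ are arcs of length $\ell=\min\{|u|,\rho\}$, offset by $L=\max\{|u|,\rho\}$. Since $L+2\ell\le1$, no solution wraps around the circle. For fixed $u$, the event defining $T(A)$ has probability
\[
\operatorname{vol}\{(a,b,c)\in[0,\ell]^3:b+c-a\ge L\}=(2\ell-L)_+^3/6.
\]
Integration gives $T(A)=2(\rho^4/48+\rho^4/24)=\rho^4/8$. Now apply Lemma~\ref{lem:identity}.

c) Put $k=2^{d-1}$. By~\eqref{eq:facts}, $Q_d(\phi_{1/2})\ge\E|K|^k=1/(k+1)\ge2^{-d}$.

For the second bound, write $Q_d(\phi_{1/2})=\E\mu^2$, where $\mu$ is the mean of $\Delta_{h_1}\cdots\Delta_{h_{d-1}}\phi_{1/2}$. The set $Z=\{u:|K(u)|\ge1-d/k\}$ has measure $d/k$. Since $0\le\mu^2\le1$,
\[
\mu^2\ge\sum_i\mu^2\one_Z(h_i)-\sum_{i<j}\one_Z(h_i)\one_Z(h_j).
\]
Each term of the first sum has expectation $\int_ZQ_{d-1}(\Delta_u\phi_{1/2})\,du\ge\int_Z|K|^k\ge(1-e^{-d})/(k+1)$. The second sum has expectation at most $d^4/k^2$. The claim follows.
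\end{proof}

\section{Bounds for Order Three}
\subsection{A Monotonicity Lemma}
\begin{lemma}\label{lem:monotone}
Let $\delta:\F_p\to[0,\infty)$ satisfy $\delta(0)=0$ and $\delta(u+v)\le\delta(u)+\delta(v)$. Let $\bar\delta$ be its mean over $\F_p\setminus\{0\}$, and put $W(\tau)=\sum_{u\ne0}(\tau-\delta(u))_+$. Then $W(\tau)/\tau^2$ is nondecreasing on $(0,2\bar\delta]$.
\end{lemma}

\begin{proof}
Let $B_\tau=\{u:\delta(u)\le\tau\}$ and $N(\tau)=|B_\tau|-1$. Since $W(\tau)=\int_0^\tau N$, it suffices to show that $\tau N(\tau)\ge2W(\tau)$.

Suppose that $B_\tau\ne\F_p$. For $0\le s\le\tau$, we have $B_s+B_{\tau-s}\subseteq B_\tau$. The Cauchy--Davenport theorem gives $N(\tau)\ge N(s)+N(\tau-s)$, and we integrate over $s$. If instead $B_\tau=\F_p$, then $\tau N(\tau)-2W(\tau)=(p-1)(2\bar\delta-\tau)\ge0$.
\end{proof}

Changing sign if necessary, we write a nonconstant Boolean function as $f=1-2\one_A$, where $1\le m=|A|=\rho p\le p/2$. For the rest of this section, put
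\[
r(u)=\frac{|A\cap(A-u)|}{m},\qquad
\langle g\rangle=\frac1m\sum_{u\ne0}g(u),\qquad
\epsilon(s)=(1-s)^2-\langle(r-s)_+\rangle\quad(0\le s\le1).
\]
The function $1-r$ is subadditive, and its mean over the nonzero elements is $1-(m-1)/(p-1)\ge1/2$. Since $\epsilon(0)=1/m$, Lemma~\ref{lem:monotone} shows that
\begin{equation}\label{eq:defect}
\frac{\epsilon(s)}{(1-s)^2}\ \text{ is nondecreasing on $[0,1)$ and is at least }\frac1m.
\end{equation}
In particular, we recover the following case of Pollard's theorem. For every set $S$ with $|S|\le p/2$ and every $x\ge0$,
\begin{equation}\label{eq:pollard}
\sum_{u\ne0}\bigl(|S\cap(S-u)|-x\bigr)_+\le(|S|-x)_+^2.
\end{equation}
If $\varphi\in C^2[0,1]$ and $\varphi(0)=0$, then $\varphi(x)=\varphi'(0)x+\int_0^1\varphi''(s)(x-s)_+\,ds$. Consequently,
\begin{equation}\label{eq:taylor}
\langle\varphi(r)\rangle=2\int_0^1\varphi-\frac{\varphi'(0)}{m}-\int_0^1\varphi''\epsilon.
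\end{equation}

\begin{lemma}[{\cite[Appendix~A]{ZWK}}]\label{lem:U2}
Every $f:\F_p\to\{-1,1\}$ satisfies $Q_2(f)\le F(\E f)+4/p$.
\end{lemma}
\begin{proof}
The claim is clear for constants. Otherwise, \eqref{eq:taylor} with $\varphi(x)=x^2$ gives $\E R_A^2\le2\rho^3/3+\rho^2/p$. Substitute this in~\eqref{eq:U2}.
\end{proof}

\subsection{The Case of Small Bias}
\begin{proposition}\label{prop:small}
If $f:\F_p\to\{-1,1\}$ and $|\E f|\le17/20$, then $Q_3(f)\le1/3+O(1/p)$.
\end{proposition}

\begin{proof}
The hypothesis says that $\rho\ge3/40$. Put $y=1-4\rho$ and $K(u)=\E\Delta_uf=y+4\rho\,r(u)$. By~\eqref{eq:facts} and Lemma~\ref{lem:U2}, it suffices to prove that $\E F(K)\le1/3+O(1/p)$.

\textit{Case 1: $\rho\ge3/16$.} We first check that
\begin{equation}\label{eq:absK}
\sum_{u\ne0}|K(u)|\le p/2.
\end{equation}
We have $\sum_{u\ne0}K(u)=p(\E f)^2-1$. If $\rho\le1/4$, then $K\ge0$ and $(\E f)^2\le25/64$, which proves~\eqref{eq:absK}. If $\rho>1/4$, then~\eqref{eq:defect} at $s=1-1/(4\rho)$ gives
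\[
\sum_{u\ne0}K(u)_+\le\frac{m-1}{4\rho}\le\frac p4-\frac12,
\]
and~\eqref{eq:absK} follows from $|K|=2K_+-K$.

The function
\[
\delta(u)=1-|K(u)|=\min_{\sigma\in\{-1,1\}}\E_x|f(x+u)-\sigma f(x)|
\]
is subadditive by the triangle inequality. By~\eqref{eq:absK}, we have $2\bar\delta\ge b:=1-1/(p-1)\ge3/4$. Let $W$ be as in Lemma~\ref{lem:monotone}. Direct integration shows that
\[
F(1-x)-\frac13=\int_0^1(12-16\tau)(\tau-x)_+\,d\tau\qquad(0\le x\le1).
\]
The weight $12-16\tau$ changes sign only at $3/4$. Put $\lambda=W(3/4)/(3/4)^2\le4(p-1)/3$. Lemma~\ref{lem:monotone} gives $W(\tau)\le\lambda\tau^2$ on $[0,3/4]$ and $W(\tau)\ge\lambda\tau^2$ on $[3/4,b]$. Therefore,
\[
\sum_{u\ne0}\left(F(K(u))-\frac13\right)
=\int_0^1(12-16\tau)W(\tau)\,d\tau
\le\lambda\int_0^b(12-16\tau)\tau^2\,d\tau
=4\lambda b^3(1-b)\le\frac{16}{3}.
\]
The term $u=0$ contributes $2/3$, so $\E F(K)\le1/3+6/p$.

\textit{Case 2: $3/40\le\rho<3/16$.} Now $1/4<y\le7/10$. Since $F$ is convex on $[1/4,1]$, we may apply~\eqref{eq:taylor} to $\varphi(x)=F(y+4\rho x)-F(y)$ and discard the last term. This yields
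\begin{align*}
\E F(K)&\le\frac{1+y}{2}F(y)+\frac12\int_y^1F+O(1/p)\\
&=\frac13+y^2\left(y^2+\frac{2y}{3}-1\right)+O(1/p).
\end{align*}
The factor in parentheses is negative in this range. This completes the proof.
\end{proof}

\subsection{The Case of Large Bias}
For large bias, we prove that an interval is asymptotically extremal among all sets of the same size.

\begin{proposition}\label{prop:large}
If $f:\F_p\to\{-1,1\}$ and $|\E f|\ge17/20$, then $Q_3(f)\le I(2|\E f|-1)+O(1/p)$.
\end{proposition}

\begin{proof}
Constants satisfy $Q_3=I(1)=1$, so assume $0<\rho\le3/40$. Put $D=2\int_0^1\epsilon$. By~\eqref{eq:taylor},
\begin{equation}\label{eq:energy}
\E R_A^2=\rho^3\left(\frac23-D+\frac1m\right).
\end{equation}
We will show that
\begin{equation}\label{eq:target}
\E R_A^3+T(A)\le\rho^4\left(\frac58+7D+\frac1m\right).
\end{equation}
Substituting~\eqref{eq:energy} and~\eqref{eq:target} in Lemma~\ref{lem:identity} gives
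\[
Q_3(f)\le I(1-4\rho)-\rho^3D\,(192-2560\rho)+O(1/p).
\]
This proves the proposition, because $2560\rho\le192$.

\textit{Step 1: reducing $T(A)$ to autocorrelations.} Define
\[
Y_u(v)=\frac1m\bigl|\{x:\ x,x+u,x+v\in A,\ x+u+v\notin A\}\bigr|.
\]
This vanishes when $u=0$ or $v=0$. In the definition of $T(A)$, fix $v,w$ and put $z=x+u+v+w$. Then $x$ and $z$ are independent and uniform. The conditions on $x$ have probability $\rho Y_v(w)$. The conditions on $z$ include $z\in A$ and $z-v,z-w\notin A$, so they have probability at most $\rho\min\{1-r(v),1-r(w)\}$. After renaming the variables,
\begin{equation}\label{eq:Tbound}
T(A)\le\frac{\rho^4}{m}\sum_{u\ne0}\bigl\langle Y_u\min\{1-r(u),1-r\}\bigr\rangle.
\end{equation}

Fix $u\ne0$, and put $a=r(u)$ and $g=(r-a)_+$. Split $A$ into $A_1=A\cap(A-u)$ and $A_2=A\setminus A_1$, of sizes $am$ and $(1-a)m$. Let $r_j(v)=|A_j\cap(A_j-v)|/m$. The number $mY_u(v)$ counts the $x\in A_1$ with $x+v\in A_2$. Hence
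\[
\langle Y_u\rangle=a(1-a),\qquad Y_u(v)+Y_u(-v)=r(v)-r_1(v)-r_2(v).
\]
The summand in~\eqref{eq:Tbound} therefore equals $a(1-a)^2-\langle Y_ug\rangle$. Since $g$ is even,
\[
2\langle Y_ug\rangle=\langle rg\rangle-\langle r_1g\rangle-\langle r_2g\rangle.
\]
The identity $x(x-a)_+=a(x-a)_++2\int_a^1(x-s)_+\,ds$ on $[0,1]$ gives
\[
\langle rg\rangle=2\int_0^{1-a}(1-z)(1-a-z)\,dz-a\epsilon(a)-2\int_a^1\epsilon.
\]
By~\eqref{eq:pollard}, the functions $r_1$, $r_2$ and $g$ satisfy the hypothesis of Lemma~\ref{lem:rearrange} with parameters $a$, $1-a$ and $1-a$. Applying that lemma to $\langle r_1g\rangle$ and $\langle r_2g\rangle$, we obtain
\[
\langle Y_ug\rangle\ge J(a)-\frac{D+a\epsilon(a)}{2},
\]
where
\[
J(a)=\int_0^{1-a}\min\{a,z\}(1-a-z)\,dz=\frac{(1-a)^3-(1-2a)_+^3}{6}.
\]
We also have $\langle Y_ug\rangle\ge0\ge J(a)-a/2$. Define
\[
\Psi(a)=a^3+a(1-a)^2-J(a),\qquad e(a)=\frac12\min\{a,D+a\epsilon(a)\}.
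\]
Since $\E R_A^3=\rho^4(\langle r^3\rangle+1/m)$, we have shown that
\begin{equation}\label{eq:split}
\E R_A^3+T(A)\le\rho^4\left(\langle\Psi(r)\rangle+\langle e(r)\rangle+\frac1m\right).
\end{equation}

\textit{Step 2: the main term.} We have $\Psi(0)=0$, $\Psi'(0)=1/2$ and $2\int_0^1\Psi=5/8$. Moreover,
\[
\Psi''(a)=-5+13a+4(1-2a)_+\ge-1.
\]
Thus~\eqref{eq:taylor} gives $\langle\Psi(r)\rangle\le5/8+D/2$.

\textit{Step 3: the error term.} By~\eqref{eq:split}, it remains to prove that $\langle e(r)\rangle\le13D/2$. If $D>1/10$, this follows from $\langle e(r)\rangle\le\langle r\rangle/2\le1/2$. Assume that $D\le1/10$.

By~\eqref{eq:defect}, we have $D\ge2\int_a^1\epsilon\ge\frac23(1-a)\epsilon(a)$. In particular, $a\epsilon(a)\le3D/2$ for $a\le1/2$. Setting $s=5D/2\le1/4$, we obtain $\epsilon(s)\le2D$ and
\[
2e(a)\le\min\{a,s\}+\epsilon(a)\one_{\{a>1/2\}}.
\]
The first term satisfies
\[
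\langle\min\{r,s\}\rangle=\langle r\rangle-(1-s)^2+\epsilon(s)\le2s+\epsilon(s)\le7D.
\]
For the second term, let $\mu$ be the measure that places mass $(1-r(u))^2/m$ at the point $1-r(u)$, for each $u\ne0$. For $0<\tau\le1/2$,
\[
\mu([0,\tau])\le\tau^2\langle\one_{\{r\ge1-\tau\}}\rangle\le\tau\langle(r-1+2\tau)_+\rangle\le4\tau^3.
\]
The function $\epsilon(1-\tau)/\tau^2$ is nonnegative and nonincreasing by~\eqref{eq:defect}. Its integral over $(0,1/2)$ can therefore only increase when $\mu$ is replaced by $12\tau^2d\tau$. Hence
\[
\langle\epsilon(r)\one_{\{r>1/2\}}\rangle\le12\int_0^{1/2}\epsilon(1-\tau)\,d\tau\le6D.
\]
Altogether, $2\langle e(r)\rangle\le13D$. This proves~\eqref{eq:target}.
\end{proof}

\section{Bounds for Higher Orders}
In this section, we index the vertices of the cube by $V=\{-1,1\}^d$. This does not affect affine functions or affine independence.

\subsection{The Parity of Rare Events}
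The following lemma is proved in Appendix~\ref{app:parity}.

\begin{lemma}\label{lem:parity}
Let $(E_\omega)_{\omega\in V}$ be events with probabilities $p_\omega$. Suppose that the events indexed by any affinely independent set are mutually independent, and that $2^d\sum_\omega p_\omega^2\le L^2$. If $N$ is the number of events that occur, then
\[
\left|\E(-1)^N-\prod_{\omega\in V}(1-2p_\omega)\right|\le2e^{27L}\left(\frac9{10}\right)^d.
\]
\end{lemma}

\subsection{Deforming a Random Cube}
\begin{proposition}\label{prop:flow}
Let $d\ge2$, let $\nu$ be a cube measure for $X=G/\Gamma$, and let $\Phi:X\to[-1,1]$ be measurable with mean $\mu$. Put $\sigma^2=1-\mu^2$ and $\lambda=10^{-5}\min\{2^d\sigma^2,d\}$. Then
\[
Q:=\int\prod_{\omega\in V}\Phi(x_\omega)\,d\nu\qquad\text{satisfies}\qquad|Q|\le e^{-\lambda/22}.
\]
\end{proposition}

\begin{proof}
Assume that $\sigma>0$. Replace $G$ by $G\times\R$, $X$ by $X\times\T$, and $\nu$ by its product with the uniform measure on $\T^V$. Define $f(x,u)=1$ if $0\le u<(1+\Phi(x))/2$, and $f(x,u)=-1$ otherwise. This preserves $\mu$ and $Q$, so we may work with the Boolean function $f$.

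\textit{Step 1: choosing a flow.} The closed convex hull in $L^2(X)$ of the translates of $f$ has a unique element of least norm. This element is $G$-invariant, so it is the constant $\mu$. It follows that $\inf_g\E_xf(gx)f(x)\le\mu^2$. Since the exponential map of $G$ is onto, we can choose $\xi$ such that
\[
\delta(s)=\Pr_x[f(\exp(s\xi)x)\ne f(x)]
\]
satisfies $\delta(1)\ge\sigma^2/3$. The function $\delta$ is even and subadditive, with $\delta(0)=0$. It is continuous because translation is continuous in $L^1(X)$.

\textit{Step 2: a first bound.} Let $\lambda_0=\min\{1/4,2^d\sigma^2/3\}$, and choose $s$ with $2^d\delta(s)=\lambda_0$. Apply $\exp(s\xi)$ to every vertex of a random cube, and let $N$ count the resulting sign changes. By pairwise independence,
\[
\Pr[N=1]\ge\E N-\E N(N-1)\ge\lambda_0-\lambda_0^2\ge3\lambda_0/4.
\]
The products before and after the move are signs with the same mean $Q$, so they differ with probability at most $1-|Q|$. Thus $|Q|\le1-3\lambda_0/4$. If $\lambda\le4$, then $\lambda_0\ge\lambda/16$, and the proposition follows. We now assume that $\lambda>4$.

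\textit{Step 3: choosing a scale.} Let $Z$ be a standard Gaussian variable, and put $\Delta(s)=\E\delta(sZ)$. For $|a|\le1$, average the inequality $\delta(sa)\le\delta(s(a+z))+\delta(sz)$ over $z\in[-1,1]$. The Gaussian density exceeds $1/19$ on $[-2,2]$, so
\[
\delta(sa)\le\int_{-2}^2\delta(sz)\,dz\le19\Delta(s).
\]
In particular, $\Delta(1)\ge\sigma^2/57$. By continuity, some $s>0$ satisfies $2^d\Delta(s)=\lambda$. Rescale $\xi$ so that $s=1$. Subadditivity then gives
\begin{equation}\label{eq:scale}
\E\,2^d\delta(Z)=\lambda,\qquad 2^d\delta(a)\le19\lambda(1+|a|)\quad(a\in\R).
\end{equation}

\textit{Step 4: two random deformations.} Let $k$ be the power of two with $d/2<k\le d$. Choose independent $\mathbf z,\mathbf z'\in\R^d$ whose first $k$ coordinates are independent centered Gaussians of variance $1/(2k)$, and whose other coordinates are zero. By the invariance of $\nu$,
\[
Q=\int\E_{\mathbf z}\prod_\omega f\bigl(\exp((\mathbf z\cdot\omega)\xi)x_\omega\bigr)\,d\nu.
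\]
Let $E_\omega$ be the event that the factors at $\omega$ for $\mathbf z$ and $\mathbf z'$ differ, and let $N$ count these events. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:CS}
Q^2\le\E_{\mathbf z,\mathbf z'}\int(-1)^N\,d\nu.
\end{equation}
For fixed $\mathbf z,\mathbf z'$, the event $E_\omega$ depends only on $x_\omega$. These events therefore have the independence required in Lemma~\ref{lem:parity}. Their probabilities are $p_\omega=\delta(\mathbf y\cdot\omega)$, where $\mathbf y=\mathbf z-\mathbf z'$. Put $\Lambda=\sum_\omega p_\omega$.

Call $\mathbf y$ \emph{good} if $\|\mathbf y\|_2\le2$ and $\Lambda\ge\lambda/2$. Gaussian concentration gives $\Pr[\|\mathbf y\|_2>2]\le e^{-k/2}\le e^{-\lambda}$.

To bound the lower tail of $\Lambda$, we use Hoeffding's averaging argument~\cite{Hoeffding}. Extend the rows of a Hadamard matrix of order $k$ to vertices $\omega_1,\ldots,\omega_k\in V$. Writing $\circ$ for the coordinatewise product, we have
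\[
\frac{k\Lambda}{\lambda}=\E_{\omega\in V}\sum_{i=1}^kU_{\omega,i},\qquad
U_{\omega,i}=\frac{2^d}{\lambda}\,\delta\bigl(\mathbf y\cdot(\omega\circ\omega_i)\bigr).
\]
For each $\omega$, the $k$ arguments of $\delta$ are independent standard Gaussians. By~\eqref{eq:scale}, the variables $U_{\omega,1},\ldots,U_{\omega,k}$ are thus independent and nonnegative, with mean one and second moment at most $38^2$. Let $\theta=1/(2\cdot38^2)$. Jensen's inequality and the bound $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
\[
\E e^{-\theta k\Lambda/\lambda}\le\left(1-\theta+38^2\theta^2/2\right)^k\le e^{-3\theta k/4}.
\]
Hence $\Pr[\Lambda<\lambda/2]\le e^{-\theta k/4}\le e^{-\lambda}$.

For good $\mathbf y$, the identity $\E_\omega(\mathbf y\cdot\omega)^2=\|\mathbf y\|_2^2$ and~\eqref{eq:scale} give $2^d\sum_\omega p_\omega^2\le(57\lambda)^2$. In particular, every $p_\omega$ is at most $1/2$. Since $\lambda\le10^{-5}d$, Lemma~\ref{lem:parity} shows that
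\[
\int(-1)^N\,d\nu\le e^{-2\Lambda}+2e^{27\cdot57\lambda}(9/10)^d\le3e^{-\lambda}.
\]
The remaining vectors $\mathbf y$ have probability at most $2e^{-\lambda}$. By~\eqref{eq:CS}, we conclude that $Q^2\le5e^{-\lambda}\le e^{-\lambda/2}$. This completes the proof.
\end{proof}

\section{Proof of the Main Theorems}
\begin{theorem}[Order three]\label{thm:three}
For every $0<\beta\le1$ and every prime $p\ge\max\{5,1/\beta\}$,
\[
M_3(\beta,p)=\eta(\beta)+O(1/p),
\]
where $\eta$ is defined in~\eqref{eq:profile}. In particular, $M_3(7/8,p)=373/1024+O(1/p)$.
\end{theorem}

\begin{proof}
The function $I(2\beta-1)$ is increasing on $[17/20,1]$ and equals $1/3$ at $\beta_*$. The upper bound follows from Propositions~\ref{prop:small} and~\ref{prop:large}.

For the lower bound, take $f_{1/2}$ if $\beta\le\beta_*$, take $f_{(1-\beta)/2}$ if $\beta_*<\beta<1$, and take a constant if $\beta=1$. By~\eqref{eq:riemann} and Proposition~\ref{prop:intervals}, these functions have the required biases and norms.
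\end{proof}

\begin{theorem}[All orders]\label{thm:all}
Let $d\ge2$ and $0<\beta<1$, and put $\kappa=\min\{(1-\beta)2^d,d\}$. There is $p_0(d,\beta)$ such that every prime $p\ge p_0(d,\beta)$ satisfies
\[
\exp(-2\kappa)\le M_d(\beta,p)\le\exp(-10^{-7}\kappa).
\]
Consequently, $1-M_d(\beta,p)^{1/2^d}=\Theta(\min\{1-\beta,d/2^d\})$.
\end{theorem}

\begin{proof}
Let $f$ be Boolean with $|\E f|\le\beta$. Apply Theorem~\ref{thm:model} with $\varepsilon\le(1-\beta)/2$. The mean $\mu$ of $\Phi$ satisfies $1-\mu^2\ge(1-\beta)/2$. Proposition~\ref{prop:flow} gives
\[
Q_d(f)\le\exp(-2\cdot10^{-7}\kappa)+\varepsilon.
\]
Taking $\varepsilon$ small in terms of $\kappa$ proves the upper bound.

If $\kappa=d$, the lower bound follows from Proposition~\ref{prop:intervals}(c) and~\eqref{eq:riemann}. Otherwise, $1-\beta<d/2^d\le1/2$, so $\beta>e^{-2(1-\beta)}$. By~\eqref{eq:facts} and~\eqref{eq:riemann}, for large $p$ we have
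\[
Q_d(f_{(1-\beta)/2})\ge\beta^{2^d}-O_d(1/p)\ge e^{-2\kappa}.
\]
The last assertion follows because $\kappa/2^d\le1/2$.
\end{proof}

\section{Limits of the High Support Analysis}\label{sec:limits}
We finish by applying the examples to the argument of~\cite{ZWK}. Let $C\subseteq\F_p^n$ be a generalized Reed--Solomon code of dimension $t-1$, where $p>n$ and $t/n\to c\in(0,1/2)$. For a support $A\subseteq\{1,\ldots,n\}$, that argument chooses an information set $J\subseteq A$ and splits it into two halves. Let $\ell_i(\mathbf x,\mathbf y)$ be the $i$-th coordinate of the codeword with values $\mathbf x$ and $\mathbf y$ on these halves. The squared correlation on $A$ is bounded by $\mathcal Q^{1/2}$, where
\[
\mathcal Q=\E\,M(\mathbf x,\mathbf y)M(\mathbf x',\mathbf y)M(\mathbf x',\mathbf y')M(\mathbf x,\mathbf y'),\qquad
M=\prod_{i\in A\setminus J}f_i\circ\ell_i.
\]
A bound that is uniform over the leakage functions is then summed over all high supports. These include all $\exp(nH(2c)+o(n))$ supports of size $2t-1$.

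On such a support, the squared bound of~\cite[Proposition~3]{ZWK} is at least $\eta_0^{t/4}$, where $\eta_0$ is the bound used for $Q_3$. By Theorem~\ref{thm:three}, $\eta_0\ge1/3-o(1)$ for every fixed positive bias cutoff. The next proposition applies even if the $U^3$ norm is bypassed.

\begin{proposition}\label{prop:fourpoint}
There are translates $f_i$ of $f_{1/2}$ for which $\mathcal Q\ge(1/3-O(1/p))^{|A\setminus J|}$.
\end{proposition}

\begin{proof}
Write $f=f_{1/2}$ and take $f_i(x)=f(x+v_i)$, with independent uniform shifts $v_i$. Regard the Fourier transform of $M$ as a matrix $\widehat M$, indexed by the frequencies of $\mathbf x$ and $\mathbf y$. Then
\[
\mathcal Q=\operatorname{tr}\bigl((\widehat M\widehat M^*)^2\bigr)\ge\sum_\chi|\widehat M(\chi)|^4.
\]
For a frequency $\chi$, let $S_\chi$ be the set of tuples $\mathbf a$ with $\sum_ia_i\ell_i=\chi$. Orthogonality in the shifts gives
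\[
\E|\widehat M(\chi)|^4\ge\bigl(\E|\widehat M(\chi)|^2\bigr)^2
=\Bigl(\sum_{\mathbf a\in S_\chi}\prod_i|\widehat f(a_i)|^2\Bigr)^2
\ge\sum_{\mathbf a\in S_\chi}\prod_i|\widehat f(a_i)|^4.
\]
Summing over $\chi$ gives $\E\mathcal Q\ge Q_2(f)^{|A\setminus J|}$. Now use Proposition~\ref{prop:intervals}(a) and~\eqref{eq:riemann}.
\end{proof}

The exponential rates of the summed bounds are therefore at least the following.
\begin{center}
\begin{tabular}{lll}
\toprule
Estimate & Lower bound on the exponential rate & Sample value\\
\midrule
Any $U^3$ constant in~\cite[Proposition~3]{ZWK} & $H(2c)-(c/4)\log3$ & $>0.001$ at $c=0.485$\\
Any uniform bound on $\mathcal Q$ & $H(2c)-(c/2)\log3$ & $>0.003$ at $c=0.464$\\
\bottomrule
\end{tabular}
\end{center}
Both expressions are concave in $c$ and vanish at $c=0$. The corresponding sums are thus exponentially large for all $c\le0.485$ and all $c\le0.464$, respectively.

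\begin{thebibliography}{99}
\bibitem{AKKLR} N.~Alon, T.~Kaufman, M.~Krivelevich, S.~Litsyn, and D.~Ron, ``Testing Reed--Muller codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{BDIR} F.~Benhamouda, A.~Degwekar, Y.~Ishai, and T.~Rabin, ``On the local leakage resilience of linear secret sharing schemes,'' \emph{J. Cryptology}, vol.~34, 2021.
\bibitem{BS} C.~Bennett and R.~Sharpley, \emph{Interpolation of Operators}. Academic Press, 1988.
\bibitem{BKSSZ} A.~Bhattacharyya, S.~Kopparty, G.~Schoenebeck, M.~Sudan, and D.~Zuckerman, ``Optimal testing of Reed--Muller codes,'' in \emph{Proc. FOCS}, 2010.
\bibitem{CS} P.~Candela and O.~Sisask, ``Convergence results for systems of linear forms on cyclic groups and periodic nilsequences,'' \emph{SIAM J. Discrete Math.}, vol.~28, 2014.
\bibitem{Christ} M.~Christ, ``Subsets of Euclidean space with nearly maximal Gowers norms,'' preprint, 2015.
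\bibitem{ET} T.~Eisner and T.~Tao, ``Large values of the Gowers--Host--Kra seminorms,'' \emph{J. Anal. Math.}, vol.~117, 2012.
\bibitem{Erdos} P.~Erd\H{o}s, ``On a lemma of Littlewood and Offord,'' \emph{Bull. Amer. Math. Soc.}, vol.~51, 1945.
\bibitem{EH} P.~Erd\H{o}s and H.~Heilbronn, ``On the addition of residue classes mod $p$,'' \emph{Acta Arith.}, vol.~9, 1964.
\bibitem{GT} B.~Green and T.~Tao, ``An arithmetic regularity lemma, an associated counting lemma, and applications,'' in \emph{An Irregular Mind}, Springer, 2010; revised version, arXiv:1002.2028.
\bibitem{Hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, 1963.
\bibitem{Nguyen} H.~H. Nguyen, ``Local leakage resilience of Shamir secret sharing: Below half threshold rate,'' arXiv:2610.17711, 2026.
\bibitem{Odlyzko} A.~M. Odlyzko, ``On subspaces spanned by random selections of $\pm1$ vectors,'' \emph{J. Combin. Theory Ser. A}, vol.~47, 1988.
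\bibitem{Pollard} J.~M. Pollard, ``A generalisation of the theorem of Cauchy and Davenport,'' \emph{J. London Math. Soc. (2)}, vol.~8, 1974.
\bibitem{SW} Y.~Sun and M.~Wootters, ``Improved local leakage resilience of Shamir secret sharing and worst-case optimal polynomial intersection,'' arXiv:2610.12357, 2026.
\bibitem{Szegedy} B.~Szegedy, ``On higher order Fourier analysis,'' arXiv:1203.2260, 2012.
\bibitem{TV} T.~Tao and V.~H. Vu, \emph{Additive Combinatorics}. Cambridge University Press, 2006.
\bibitem{ZWK} C.~Zhang, X.~Wang, and X.~Kong, ``An explicit below half threshold bound for the local leakage resilience of Shamir's secret sharing scheme,'' arXiv:2611.12325, 2026.
\bibitem{ZWK2} C.~Zhang, X.~Wang, and X.~Kong, ``Shamir's secret sharing is locally leakage resilient at any positive reconstruction rate,'' arXiv:2612.37095, 2026.
\end{thebibliography}

\appendices
\section{Proofs of the Expansion and the Rearrangement Bound}\label{app:identities}

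\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Write $f=1-2\one_A$ and $R=R_A$. We have $\Delta_uf=1-2(\one_{P_u}+\one_{N_u})$, and $P_u\cup N_u$ has density $2(\rho-R(u))$. Since $\E R_S^2=Q_2(\one_S)$, equations~\eqref{eq:facts} and~\eqref{eq:U2} give
\[
Q_3(f)=\E_u\left[1-16(\rho-R)+96(\rho-R)^2-256(\rho-R)^3+16Q_2(\one_{P_u}+\one_{N_u})\right].
\]
The expansions of $Q_2(\one_{P_u}+\one_{N_u})$ and $Q_2(\one_{P_u}-\one_{N_u})$ differ only in the signs of the eight terms with an odd number of factors $\one_{N_u}$. Each of these terms has average $T(A)$ over $u$. Indeed, the four vertices of a parallelogram play symmetric roles, and replacing $u$ by $-u$ exchanges $P_u$ and $N_u$ up to a common translation. Hence
\[
\E_uQ_2(\one_{P_u}+\one_{N_u})=\E_uQ_2(\one_A-\one_{A-u})+16T(A).
\]
Every nontrivial character $\chi$ satisfies $\E_u|1-\chi(u)|^4=6$. The first term on the right is therefore
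\[
6\sum_{a\ne0}|\widehat{\one_A}(a)|^4=6(\E R^2-\rho^4).
\]
Expanding the remaining powers and using $\E R=\rho^2$ gives the identity.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rearrange}]
Let $g_j^*$ be the decreasing rearrangement of $g_j$ on $(0,\infty)$, and put $h_j(z)=(a_j-z/2)_+$. For every $\ell\ge0$,
\[
\int_0^\ell g_j^*\le\inf_{x\ge0}\bigl(\ell x+(a_j-x)_+^2\bigr)=\int_0^\ell h_j.
\]
By integrating over level sets, $\int g_j^*h\le\int h_jh$ for every nonnegative nonincreasing $h$. Together with the Hardy--Littlewood inequality $\int g_1g_2\le\int g_1^*g_2^*$ (see~\cite[Chapter~2]{BS}), this gives
\[
\int g_1g_2\le\int h_1g_2^*\le\int h_1h_2.
\]
A change of variable completes the proof.
\end{proof}

\section{Proof of the Parity Estimate}\label{app:parity}

\begin{proof}[Proof of Lemma~\ref{lem:parity}]
For sets of vertices, ``independent'' means affinely independent. Call $S\subseteq V$ \emph{degenerate} if the set of all vertices in its affine hull is dependent. Every dependent set is degenerate. Write $p_S=\prod_{\omega\in S}p_\omega$.

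Let $O$ be the random set of indices of the events that occur, and put
\[
\Sigma=\sum_{S\subseteq O,\ S\text{ independent}}(-2)^{|S|}.
\]
If $O$ is independent, then $\Sigma=(-1)^N$. Otherwise, every independent subset of $O$ lies in an affine basis of $O$, and every such basis is degenerate. In both cases,
\[
|\Sigma-(-1)^N|\le2\sum_{\substack{B\subseteq O\\B\text{ independent and degenerate}}}3^{|B|}.
\]
For independent $S$, we have $\Pr[S\subseteq O]=p_S$. It follows that $\E\Sigma$ differs from $\prod_\omega(1-2p_\omega)$ by at most $\sum_{S\text{ dependent}}2^{|S|}p_S$. Combining the two bounds,
\begin{equation}\label{eq:degenerate}
\left|\E(-1)^N-\prod_\omega(1-2p_\omega)\right|\le2\sum_{S\text{ degenerate}}3^{|S|}p_S.
\end{equation}

Let $\pi_k$ be the probability that $k$ vertices, sampled uniformly with replacement, form a degenerate set. We claim that
\begin{equation}\label{eq:span}
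\pi_k\le80^k(4/5)^d.
\end{equation}
In a degenerate sample, there are affinely independent sampled vertices $\omega_0,\ldots,\omega_j$, with $j<k$, and a vertex $v=\sum_ic_i\omega_i$ different from all of them, where $\sum_ic_i=1$. There are at most $2^k$ choices for their positions in the sample. For each choice, there are at most $\binom dj2^j$ ways to select $j$ coordinates on which they remain affinely independent, together with the values of $v$ on these coordinates.

Fix these choices and expose the selected coordinates. This determines the coefficients $c_i$, and we need only consider outcomes in which at least two of them are nonzero. In each remaining coordinate, a random signed sum $\sum_i\pm c_i$ must equal $1$ or $-1$. If exactly two coefficients are nonzero, this has probability $1/2$. If at least three are nonzero, each value has probability at most $3/8$ by the Littlewood--Offord bound of Erd\H{o}s~\cite{Erdos}. The coordinates are sampled independently, so
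\[
\pi_k\le2^k\max_{j<k}\binom dj2^j(3/4)^{d-j}.
\]
The inequality $\binom dj\le15^j(16/15)^d$ now gives~\eqref{eq:span}.

Finally, the Cauchy--Schwarz inequality over ordered samples yields
\[
\sum_{\substack{|S|=k\\S\text{ degenerate}}}p_S
\le\frac{1}{k!}\Bigl(\E_{\omega\in V}(2^dp_\omega)^2\Bigr)^{k/2}\sqrt{\pi_k}
\le\frac{(9L)^k}{k!}\left(\frac9{10}\right)^d.
\]
Substituting this in~\eqref{eq:degenerate} and summing over $k$ completes the proof.
\end{proof}

\end{document}
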